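# Optimal Cluster Sizes for Stepped Wedge Designs, and a Cube-Root Law for the Number of Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Work on Stepped Wedge Designs (SWDs) with unequal clusters usually takes the sizes as given. This paper asks what the sizes should be when the number of clusters, $C$, and the total sample size are fixed. Under the Hussey and Hughes model, equal sizes are not optimal for large $C$ once there are three sequences. The best design puts one very large cluster on each sequence in a central window of time, and small clusters on the outer sequences. Its limiting precision is found explicitly. It exceeds that of the best design with equal clusters by a factor of at most $1.1305\ldots$, and this constant is sharp. When the times of the steps can also be chosen, the sizes of the inner clusters in every optimal design obey an exact three-term recurrence. The number of these clusters is asymptotic to an explicit multiple of $C^{1/3}$, although they contain a fixed proportion of the individuals. With cohort and cluster-period effects, equal sizes are asymptotically optimal if and only if the individual and cluster autocorrelations coincide.

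Key words: *Cluster randomized trial; Cluster size; Optimal design; Quantization; Stepped wedge design.*

## 1 Introduction

In a Stepped Wedge Design (SWD) each cluster moves once from a standard treatment, A, to a new treatment, B. The classic form has $T$ periods and $S=T-1$ sequences, with sequence $\ell$ receiving B in the last $\ell$ periods. Sequences 1 and $S$ will be called *outer* and the others *inner*.

Most design theory uses the model of Hussey and Hughes (2007). For clusters of equal size, Lawrie et al. (2015) found the optimal proportions to allocate to the sequences, and Li et al. (2018) did so for closed cohorts. Girling and Hemming (2016) allowed some clusters not to change treatment, which leads to a hybrid of the parallel and stepped designs. Watson et al. (2023) review this work and the available algorithms.

Girling (2018) showed that variation in size reduces precision if every sequence receives the same mixture of sizes. Martin et al. (2019) noticed that some allocations of unequal clusters nevertheless beat equal clusters, when each sequence has the same number of clusters. Matthews (2018) explained that unequal sizes can bring the proportions of individuals on the sequences nearer to their optimum. He also found a further advantage, small in his examples, in moving more clusters to the outer sequences. In these papers the sizes are given.

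Pain and Singh (2026) formulate the joint choice of allocation and sequence-specific sizes for staircase designs, and prove that a unique optimum is symmetric. They also cite a companion paper on allocating unequal clusters in SWDs, which I have not seen. Hooper and Girling (2026) remark that a two-period incomplete design would be improved by using more and smaller clusters on some sequences.

The question addressed here is prompted by Matthews' two sets of proportions, of individuals and of clusters. If both can be chosen, what are the best cluster sizes, and how much can they gain over the *best* design with equal clusters? The choice is available whenever investigators decide how many individuals to sample from each cluster. To my knowledge neither the form of the solution nor the size of the gain has been determined before.

Section 2 gives an exact decomposition of the precision and Section 3 states the main results. Sections 4 and 5 give examples and consider limits on cluster size. Section 6 treats closed cohorts and cluster-period effects, and Section 7 is a discussion. Proofs are in the appendices.

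## 2 Expression for the variance of $\hat\theta$

### 2.1 Variance in terms of step times

The outcome on individual $k$ in period $j$ of cluster $i$ is
$$Y_{ijk}=\beta_j+X_{ij}\theta+\alpha_i+e_{ijk},$$
where $X_{ij}$ indicates treatment B. The $\alpha_i$ and $e_{ijk}$ are independent, with mean zero and positive variances $\tau^2$ and $\sigma_e^2$. Put $\lambda=\sigma_e^2/\tau^2$, and let $\hat\theta$ be the generalized least squares estimator.

Cluster $i$ supplies $n_i$ observations in all, spread evenly over time. The number of clusters $C\ge2$ and the total $n=\sum n_i$ are fixed, and the $n_i$ are treated as non-negative real numbers. Write
$$p_i=\frac{n_i}{n},\qquad \varepsilon=\frac{\lambda}{n},\qquad a=\frac{n}{C\lambda}=\frac1{C\varepsilon},\qquad R_i=\frac{p_i}{p_i+\varepsilon}.$$
Here $R_i$ is the cluster-mean correlation of Girling and Hemming (2016). With equal sizes it is $R=a/(1+a)$.

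Scale time to $[-1,1]$ and let $u_i$ be the time at which cluster $i$ steps to B. Two cases are considered.

* **Fixed periods.** Here $T\ge4$, sequence $\ell$ steps at time $t_\ell=1-2\ell/T$, and $L=1-2/T$.
* **Free step times.** The $u_i$ may be anywhere in $[-L,L]$, for a given $0<L\le1$, and the periods are the intervals between steps. If $L=1$, clusters with $|u_i|=L$ never change treatment, as in a hybrid design.

In both cases cluster $i$ is *inner* if $|u_i|<L$.

For a function on $[-1,1]$ write $\langle f\rangle=\frac12\int_{-1}^1f$ and $\mathsf v(f)=\langle f^2\rangle-\langle f\rangle^2$. The excess proportion of individuals on B at time $t$ is $G(t)=\sum p_i\,\mathrm{sgn}(t-u_i)$. Precision is measured by $\mathcal E=4\sigma_e^2/\{n\,\mathrm{var}(\hat\theta)\}$; the quantity approximated by Matthews' $\mathscr V$ is $T\mathcal E/4$. Appendix A shows that
$$\mathcal E=1-\mathsf v(G)-\sum p_iu_i^2+\min_x\ \varepsilon\sum R_i(u_i-x)^2. \tag{1}$$
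The minimum is at $m=\sum R_iu_i/\sum R_i$. Put $D=\varepsilon\sum R_i$.

A design is *optimal* if it maximizes $\mathcal E$ over both the sizes and the step times of its $C$ clusters. No symmetry is assumed.

### 2.2 An exact decomposition

For $0\le c\le L$ let $\psi(t)=\max\{-c,\min(t,c)\}$ and $H(u)=2\int_0^u\psi$. Thus $H$ is the loss function of Huber (1964), equal to $u^2$ for $|u|\le c$ and to $2c|u|-c^2$ otherwise.

Define $g(t)=\mathrm{sgn}\,t$ for $|t|>L$. On $[-L,L]$, let $g=\psi$ for free step times, and let $g$ be the average of $\psi$ over each period for fixed periods. Then $g(t)=\int\mathrm{sgn}(t-u)\,\pi(du)$ almost everywhere, for a symmetric distribution $\pi$ on the permitted step times.

Every design satisfies
$$\mathcal E=\Phi(c)-\mathsf v(G-g)-\sum d_i-Dm^2, \tag{2}$$
where
$$\Phi(c)=L-H(L)+\int_0^Lg^2+\frac{c^2}{a},\qquad
d_i=\begin{cases}\varepsilon(c^2-R_iu_i^2),&|u_i|\le c,\\ (p_i+\varepsilon)(R_i|u_i|-c)^2,&|u_i|\ge c.\end{cases}$$
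All the subtracted terms are non-negative, so (2) is a certificate of optimality of the kind familiar from equivalence theorems.

From now on $c$ is the root in $(0,L)$ of
$$c=a\int_c^L(1-g)\,dt=a\int(|u|-c)_+\,\pi(du), \tag{3}$$
and $\mathcal E^*=\Phi(c)$. The root exists and is unique, because the middle expression is continuous and non-increasing in $c$, positive at $0$ and zero at $L$. For free step times,
$$c=a(1-c)(L-c),\qquad \mathcal E^*=L(1-c)+\tfrac13c^3. \tag{4}$$

## 3 Optimal designs

### 3.1 Designs with fixed periods

Let $\pi_\ell$ be the mass of $\pi$ at $t_\ell$. An inner sequence has $\pi_\ell=1/T$ if $|t_\ell|\le c-2/T$, and has $\pi_\ell>0$ if and only if $|t_\ell|<c+2/T$. Define
$$k_\ell=a\pi_\ell(|t_\ell|-c)_+/c.$$
These sum to one by (3).

**Result 1.** *For $C>S$, an optimal design has $(1-S/C)\,\mathcal E^*\le\mathcal E\le\mathcal E^*$. As $C\to\infty$ with $a$ and $T$ fixed, optimal designs have the following properties.*

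1. *The proportions of individuals and of clusters on sequence $\ell$ tend to $\pi_\ell$ and $k_\ell$.*
2. *If $k_\ell>0$, the clusters on sequence $\ell$ eventually have a common size, which tends to $\lambda c/(|t_\ell|-c)$.*
3. *For all large $C$, each sequence with $|t_\ell|<c$ contains exactly one cluster.*

The reason can be seen in (1). Only its last term, the between-cluster information, depends on how the individuals on a sequence are divided into clusters. That term gives little weight to steps near the middle of the trial. Clusters are therefore better spent on the outer sequences, even though the central sequences still need many individuals.

### 3.2 The gain over equal clusters

With equal sizes and arbitrary allocation proportions, the greatest precision is
$$\mathcal E_{\rm eq}=L-RL^2+\tfrac13R^2(L^3-L/T^2), \tag{5}$$
where $L/T^2$ is omitted for free step times. This is the optimum of Lawrie et al. (2015) and Girling and Hemming (2016). Define
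$$\Gamma=\max_{0\le x\le1}\frac{1-x+x^3/3}{1-r+r^2/3},\qquad\text{where } r=\frac{x}{1-x+x^2}.$$
Numerically $\Gamma=1.1305\ldots$, with the maximum near $x=0.562$.

**Result 2.** *For every $a>0$, with fixed periods or free step times,*
$$1<\mathcal E^*/\mathcal E_{\rm eq}\le\Gamma .$$
*The upper bound is attained for free step times with $L=1$ and $a\approx2.94$, and is approached for fixed periods as $T\to\infty$.*

### 3.3 Designs with free step times

Suppose now that the step times are free. Number the inner clusters $1,\dots,J$ in order of stepping. The next result is exact for every $C$.

**Result 3.** *In an optimal design, clusters with the same outer step time have equal sizes, and no two inner clusters step together. For $1<i<J$,*
$$(n_{i-1}+\lambda)^2+(n_{i+1}+\lambda)^2=2(n_i-\lambda)^2. \tag{6}$$
*In particular $n_1^2,\dots,n_J^2$ is strictly concave, so the inner sizes are unimodal.*

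With equal sizes, the optimal design makes a proportion $RL$ of its clusters inner. With optimal sizes that proportion tends to zero.

**Result 4.** *Fix $a$ and $L$, let $c$ be given by (4), and let $C\to\infty$. For any sequence of optimal designs,*
$$J\sim\frac{\mathrm B(\frac12,\frac23)}{12^{1/3}}\,(acC)^{1/3}\approx1.130\,(acC)^{1/3},\qquad
\mathcal E^*-\mathcal E\sim\frac{6c^2J}{7aC}, \tag{7}$$
*where $\mathrm B$ is the beta function. The inner clusters contain a proportion $c+o(1)$ of the individuals. Uniformly for $u_i$ in compact subsets of $(-c,c)$,*
$$n_i\sim\{\tfrac32\lambda n^2(c^2-u_i^2)\}^{1/3}. \tag{8}$$
*Each outer step time has $(\frac12+o(1))C$ clusters, of size asymptotic to $(1-c)n/C$.*

The exponent comes from a balance of two losses. Approximating a linear roll-out by $J$ steps costs order $J^{-2}$, and withdrawing $J$ clusters from the outer sequences costs order $J/C$. A similar calculation occurs in optimal quantization (Bennett, 1948; Graf and Luschgy, 2000), from which the construction in Appendix C is adapted. Counting the clusters in an exact optimum also needs (6), because clusters near $\pm c$ have almost no effect on $\mathcal E$.

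## 4 Some numerical results

Table 1 shows the limiting gain, which is modest for short trials and grows with $T$.

**Table 1.** Percentage gain in precision, $100(\mathcal E^*/\mathcal E_{\rm eq}-1)$.

| | $T=5$ | $T=10$ | $T=20$ | Free, $L=1$ |
|---|---|---|---|---|
| $a=1$ | 3.0 | 5.7 | 7.3 | 9.1 |
| $a=3$ | 4.5 | 8.1 | 10.5 | 13.1 |
| $a=10$ | 2.8 | 5.7 | 7.4 | 9.1 |

For a finite example take $T=10$, $C=21$, $\lambda=100$ and 630 individuals per period, so that $a=3$. No allocation of equal clusters exceeds $\mathcal E_{\rm eq}=0.4145$. Now put nine clusters with 17 individuals per period on each outer sequence, and single clusters with 108 per period on sequences 3, 5 and 7. This design has $\mathcal E=0.4365$, a gain of 5.3%, and is within 3% of $\mathcal E^*=0.4483$. For comparison, (7) gives $J\approx3.5$ when $L=0.8$.

The Expedited Partner Therapy trial considered by Matthews (2018) has $T=5$, $C=22$, $\lambda=276$ and a mean of 495.2 individuals per cluster-period. On his scale, the best allocation he found for the actual sizes has $\mathscr V=0.413$, and equal sizes give at most $0.410$. Result 1 shows that no sizes can give more than $0.423$. Ten clusters on each outer sequence, with a single cluster holding 19.5% of the individuals on each inner sequence, give $0.420$.

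## 5 Some practical considerations

Randomization is retained if clusters are first randomized to sequences and the prescribed numbers are then sampled. This needs every cluster to be able to supply the largest sample, so a limit on size will often be necessary.

Suppose that step times are free and that $n_i\le\kappa n/C$ for some $\kappa>1$. Put $R_+=\kappa a/(1+\kappa a)$. Appendix D shows that the limiting optimal precision is
$$L(1-\tilde c)^2+\frac{\tilde c^2}{R}-\frac{2\tilde c^3}{3R_+}, \tag{9}$$
where $\tilde c$ is the smaller root of $x^2/R_+-(L+1/R)x+L=0$. Two sizes suffice. A proportion $\tilde c$ of the individuals is in clusters of the maximum size, which step evenly over $|t|\le\tilde c/R_+$. The rest are in equal clusters at $\pm L$.

For $L=1$ and $a=3$, the gain is 7.8% when $\kappa=2$ and 9.7% when $\kappa=3$. Much of the advantage is therefore available without extreme sizes.

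## 6 Extension to closed cohorts and cluster-period effects

Return to fixed periods, with $N_i$ individuals per period in cluster $i$. Add independent individual effects with variance $\omega^2\ge0$ and cluster-period effects with variance $\xi^2\ge0$. The cluster-period means then have dispersion
$$(\tau^2+\omega^2/N_i)\mathbf 1\mathbf 1^T+(\xi^2+\sigma_e^2/N_i)I.$$
The cluster and individual autocorrelations are $\tau^2/(\tau^2+\xi^2)$ and $\omega^2/(\omega^2+\sigma_e^2)$ (Hooper et al., 2016).

**Result 5.** *Let $T\ge4$, and let $C\to\infty$ with the mean cluster size fixed. Equal sizes attain the greatest limiting precision per cluster if and only if the two autocorrelations are equal. If the cluster autocorrelation is the larger, the best equal-size design is improved by enlarging its central clusters at the expense of its outer ones. If it is the smaller, the reverse change is an improvement.*

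In a cross-sectional trial $\omega^2=0$, so equal sizes remain suboptimal when there are cluster-period effects.

## 7 Discussion

The advantage of unequal clusters seen by Martin et al. (2019) is more than a way of repairing a cluster-balanced allocation. It persists when the equal clusters are themselves optimally allocated. Under the Hussey and Hughes model, what then remains to be gained is at most about 13%, and the best design combines a nearly parallel trial in many small clusters with a short stepped wedge in a few large ones.

The results are for known variance components and a constant treatment effect. If the effect varied between clusters, it would be unwise to rest so much of the trial on a few of them. Result 4 is asymptotic, and (6) is a necessary condition which does not itself determine $J$ for a given $C$. With cluster-period effects, only the direction of improvement has been established. Decaying correlations are not covered.

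## Appendix A: evaluating $\mathrm{var}(\hat\theta)$

### Derivation of (1)

The split into within- and between-cluster parts follows Girling and Hemming (2016). The inverse dispersion of the observations in cluster $i$ is $\sigma_e^{-2}(I-R_i\mathbf 1\mathbf 1^T/n_i)$. Its treatment indicator is $(1+s_i)/2$, where $s_i(t)=\mathrm{sgn}(t-u_i)$. The precision is the residual quadratic form of this indicator after fitting period effects $\beta(t)$, so
$$\mathcal E=\min_\beta\sum p_i\{\mathsf v(s_i-\beta)+(1-R_i)\langle s_i-\beta\rangle^2\}. \tag{A-1}$$
The mean of $\beta$ and its centred part can be chosen separately. The first terms have minimum $\sum p_i\mathsf v(s_i)-\mathsf v(G)$. As $\langle s_i\rangle=-u_i$, $\mathsf v(s_i)=1-u_i^2$ and $p_i(1-R_i)=\varepsilon R_i$, this gives (1). Equivalently,
$$\mathcal E=1-\mathsf v(G)-\sum p_iR_iu_i^2-Dm^2 .$$

### Derivation of (2) and (5)

For the moment let $\psi$ be any odd non-decreasing function with $|\psi|\le1$ on $[-L,L]$, and form $H$ and $g$ from it as in Section 2.2. For every permitted step time $u_i$,
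$$2\langle s_ig\rangle=2\int_{u_i}^1g=2(1-L)+H(L)-H(u_i). \tag{A-2}$$
Also $\mathsf v(G)=\mathsf v(G-g)+2\langle Gg\rangle-\langle g^2\rangle$ and $\langle g^2\rangle=1-L+\int_0^Lg^2$. Hence
$$\mathcal E=L-H(L)+\int_0^Lg^2-\mathsf v(G-g)-\sum p_i\{R_iu_i^2-H(u_i)\}-Dm^2. \tag{A-3}$$
For the $\psi$ of Section 2.2, direct expansion gives $p_i\{R_iu_i^2-H(u_i)\}+\varepsilon c^2=d_i$. Since $C\varepsilon=1/a$, (2) follows.

For equal sizes take $\psi(t)=Rt$. The sum in (A-3) then vanishes, and the maximum is at $G=g$. This gives (5).

### Two lemmas

**Lemma 1.** *An optimal design exists. In any optimal design all sizes are positive, $|m|<L$, and clusters sharing a step time $u\ne m$ have equal sizes.*

*Proof.* Existence follows from continuity and compactness. By (A-1), $\mathcal E>0$ exactly when the clusters of positive size have at least two step times. So an optimum has two such times, and $|m|<L$.

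Consider a change which leaves the proportion of individuals at every step time unaltered, but increases $\sum R_i$ at one time $u\ne m$. It adds a positive multiple of $(u-x)^2$ to the quadratic in (1), and so strictly increases $\mathcal E$. Because $p/(p+\varepsilon)$ is strictly concave, equalizing the sizes at $u$ is such a change. So is using an empty cluster to split a cluster at $u$. ∎

**Lemma 2.** *Let $C\to\infty$ with $a$ fixed, along designs with $\mathcal E\to\mathcal E^*$. Then $P=\sum p_i\delta_{u_i}$ converges weakly to $\pi$, $m\to0$, and*
$$\sum p_i\{R_iu_i-\psi(u_i)\}^2\to0. \tag{A-4}$$

*Proof.* Every subtracted term in (2) tends to zero. The $i$th term of (A-4) is at most $d_i$. This is clear for $|u_i|\ge c$, and otherwise the term is $\varepsilon R_i(1-R_i)u_i^2\le\varepsilon(c^2-R_iu_i^2)$. Thus (A-4) holds, and it gives
$$Dm=\int(u-\psi)\,dP+o(1),\qquad D\ge\sum p_i(1-R_i)|u_i|=\int(|u|-c)_+\,dP+o(1).$$

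Let $P_\infty$ be a weak subsequential limit. As $\mathsf v(G-g)\to0$, the limit of $G-g$ is almost everywhere a constant $\gamma$. Hence $P_\infty-\pi=\frac12\gamma(\delta_{-1}-\delta_1)$. Since $D\le1$, we have $(Dm)^2\le Dm^2\to0$. Therefore
$$0=\int(u-\psi)\,dP_\infty=-\gamma(1-c),$$
and $P_\infty=\pi$. By (3), $\liminf D\ge c/a$, so $m\to0$. ∎

## Appendix B: fixed periods and the size of the gain

### Proof of Result 1

The upper bound follows from (2). For the lower bound, use rounding in the manner of Pukelsheim and Rieder (1992). On each sequence with $\pi_\ell>0$, divide a proportion $\pi_\ell$ of the individuals equally among $C_\ell=\lfloor(C-S)k_\ell\rfloor+1$ clusters. Leave any other clusters empty. The design is symmetric, so (1) gives
$$\mathcal E=\Big\{1-\mathsf v(g)-\sum\pi_\ell t_\ell^2\Big\}+\sum t_\ell^2\,\frac{\pi_\ell\,C_\ell/C}{a\pi_\ell+C_\ell/C}.$$
The term in braces is the within-cluster part of (A-1), so it is non-negative.

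If $C_\ell/C$ is replaced by $k_\ell$, the last sum becomes
$$\sum\pi_\ell|t_\ell|(|t_\ell|-c)_+=\sum\pi_\ell\{t_\ell^2-H(t_\ell)\}+c^2/a,$$
by (3). The whole expression is then $1-\langle g^2\rangle-\int H\,d\pi+c^2/a$. Integrating (A-2) against $\pi$ shows that this equals $\mathcal E^*$. Each term of the last sum is increasing and concave in $C_\ell/C$ and vanishes at zero, and $C_\ell/C\ge(1-S/C)k_\ell$. The lower bound follows.

Now let $P_\ell$ and $C_\ell$ be the proportion of individuals and the number of clusters on sequence $\ell$ of an optimal design. Lemma 2 gives $P_\ell\to\pi_\ell$. If $|t_\ell|<c$, then $\varepsilon C_\ell(c^2-t_\ell^2)\le\sum d_i\to0$. If $|t_\ell|\ge c$, the Cauchy–Schwarz inequality and $\sum(p_i+\varepsilon)=1+1/a$ give
$$|t_\ell|P_\ell-c(P_\ell+\varepsilon C_\ell)=\sum_{i\in\ell}(p_i+\varepsilon)(R_i|t_\ell|-c)\to0 .$$
In both cases $C_\ell/C=a\varepsilon C_\ell\to k_\ell$. This proves part 1, and part 2 follows from Lemma 1 and $m\to0$.

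For part 3, a sequence with $|t_\ell|<c$ has $\pi_\ell>0$, so it is eventually occupied. Suppose that it has two or more clusters for arbitrarily large $C$. Merge two of them, which reduces $\sum R_i$ on that sequence by less than 1. Use the released cluster on sequence 1, dividing $P_1$ equally among $C_1+1$ clusters.

On sequence 1, $\sum R_i=C_1P_1/(P_1+\varepsilon C_1)$. Its derivative in $C_1$ is $\{P_1/(P_1+\varepsilon C_1)\}^2$, so it increases by $(c/L)^2+o(1)$. The new design has $\mathcal E'\ge\mathcal E-4\varepsilon$, so its minimizer $m'$ tends to zero by Lemma 2. Evaluating both quadratics in (1) at $m'$ gives
$$\mathcal E'-\mathcal E\ge\varepsilon\{(c/L)^2(L-m')^2-(t_\ell-m')^2+o(1)\}=\varepsilon\{c^2-t_\ell^2+o(1)\}>0 .$$
This contradicts optimality. ∎

### Proof of Result 2

Take equal-size designs with $C\to\infty$ and $\mathcal E\to\mathcal E_{\rm eq}$. Then $\mathcal E_{\rm eq}\le\mathcal E^*$ by (2). For these designs
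$$\sum d_i=\int\{Ru^2-H(u)+c^2/a\}\,dP,$$
and the integrand is positive except at $|u|=c/R$. If $\mathcal E_{\rm eq}=\mathcal E^*$, Lemma 2 would force $\pi$ to be concentrated on $|u|=c/R$. But $\pi$ has mass both at $\pm L$ and at inner times, so the inequality is strict.

The value $\mathcal E^*$ is a limit of attainable precisions, by Result 1 or by Step 1 of Appendix C. Hence (2) gives $\mathcal E^*\le\Phi(x)$ for every $x\in[0,L]$. Averaging over periods does not increase $\int_0^L\psi^2$, so
$$\mathcal E^*\le L(1-x)^2+x^2/R-\tfrac23x^3 .$$
Put $r=RL$, and choose $x\in(0,1)$ with $r=x/(1-x+x^2)$. Then $x\le r\le4x/3$, and in particular $x\le L$. With $F_1=1-x+x^3/3$ and $F_2=1-r+r^2/3$,
$$\frac{\mathcal E^*}{\mathcal E_{\rm eq}}\le\frac{F_1-w}{F_2-z},\qquad w=\frac{2x^3(1-L)}{3L},$$
where $z=0$ for free step times and $z=r^2/\{3(T-2)^2\}$ for fixed periods. The free case follows at once.

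For fixed periods, $w/z=4(T-2)x^3/r^2\ge9x/2$. Suppose that $x\ge\frac14$. Since $F_2\ge1-\frac43x+\frac{16}{27}x^2$,
$$\tfrac92xF_2-F_1\ge-1+\tfrac{11}2x-6x^2+\tfrac73x^3>0,$$
because this cubic is increasing and equals $7/192$ at $\frac14$. Thus $w/z\ge F_1/F_2$, and the ratio is at most $F_1/F_2\le\Gamma$.

Suppose instead that $x\le\frac14$. Then $F_2-z\ge(1-r/2)^2\ge(1-2x/3)^2$, and
$$\tfrac98(1-\tfrac23x)^2-F_1=(\tfrac18-\tfrac12x)+(\tfrac12x^2-\tfrac13x^3)\ge0 .$$
The ratio is therefore at most $9/8$, which is the value of $F_1/F_2$ at $x=\frac12$.

Finally, for free step times with $L=1$, (4) gives $R=c/(1-c+c^2)$, so the ratio equals $F_1/F_2$ at $x=c$. As $T\to\infty$, the fixed-period $\Phi$ converges uniformly to the $\Phi$ of this case, and $\mathcal E_{\rm eq}$ converges too. This proves sharpness. ∎

## Appendix C: free step times

### Proof of Result 3

The statement on outer clusters is in Lemma 1. Since $\langle s_is_j\rangle=1-|u_i-u_j|$, equation (1) can be written, with $\bar u=\sum p_iu_i$, as
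$$\mathcal E=\sum_{i,j}p_ip_j|u_i-u_j|-\sum p_iu_i^2+\bar u^2+\min_x\varepsilon\sum R_i(u_i-x)^2 .$$
If an inner cluster $i$ shared its step time with another, the right derivative in $u_i$ would exceed the left derivative. This is impossible at an interior maximum.

Put $x_i=u_i-m$ and $y_i=R_ix_i$, so that $p_ix_i=(p_i+\varepsilon)y_i$. Take $\mathrm{sgn}\,0=0$. For an inner cluster, $\partial\mathcal E/\partial u_i=0$ gives
$$y_i=G(u_i)+\bar u-m,\qquad\text{and hence}\qquad y_{i+1}-y_i=p_i+p_{i+1}. \tag{A-5}$$

All the $p_i$ are positive, so the derivatives
$$\frac{\partial\mathcal E}{\partial p_i}=\Big\{2\sum_jp_j|u_i-u_j|+2(\bar u-m)u_i\Big\}-2x_iy_i+y_i^2+m^2$$
are equal. Between consecutive inner steps, the expression in braces, regarded as a function of the time $u_i$, is linear with slope $2(y_i+p_i)=2(y_{i+1}-p_{i+1})$. Equating the derivatives for $i$ and $i+1$ gives
$$y_{i+1}^2-y_i^2=2p_ix_i+2p_{i+1}x_{i+1}=2(p_i+\varepsilon)y_i+2(p_{i+1}+\varepsilon)y_{i+1}.$$
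By (A-5) this reduces to
$$p_i^2-p_{i+1}^2=2\varepsilon(y_i+y_{i+1}). \tag{A-6}$$
Subtracting consecutive equations gives
$$p_{i-1}^2-2p_i^2+p_{i+1}^2=-2\varepsilon(p_{i-1}+2p_i+p_{i+1})<0 .$$
Multiplication by $n^2$ yields (6). ∎

### Proof of Result 4

Here $\pi$ has density $\frac12$ on $[-c,c]$ and mass $(1-c)/2$ at each of $\pm L$. Write $\Delta=\mathcal E^*-\mathcal E$ and $f(u)=c^2-u^2$, and put
$$K_0=\int_{-c}^c(12f)^{-1/3}=12^{-1/3}c^{1/3}\,\mathrm B(\tfrac12,\tfrac23),\qquad K_1=\tfrac18\int_{-c}^c(12f)^{2/3}=\tfrac67c^2K_0 .$$
As $\varepsilon=1/(aC)$, (7) states that $J\sim K_0\varepsilon^{-1/3}$ and $\Delta\sim K_1\varepsilon^{2/3}$.

*Step 1: a construction.* Choose $J_0\sim K_0\varepsilon^{-1/3}$ with $C-J_0$ even. Cut $[-c,c]$ into $J_0$ cells having equal integrals of $f^{-1/3}$. At the midpoint of each cell put a cluster whose $p_i$ is half the length of the cell. Share the remaining proportion $1-c$ equally among $C-J_0$ clusters, half at $L$ and half at $-L$. Then $m=0$, and $G=g$ outside $[-c,c]$.

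If $h(u)$ is the length of the cell containing $u$, then $\varepsilon^{-1/3}h\to(12f)^{1/3}$ boundedly on $(-c,c)$. Hence
$$\mathsf v(G-g)=\tfrac1{24}\int_{-c}^c h^2\sim\tfrac13K_1\varepsilon^{2/3}.$$
The shortest cell has length of order $J_0^{-3/2}$, that is, of order $\varepsilon^{1/2}$. So $R_i\to1$ uniformly over the inner clusters, and their $d_i$ sum to
$$\varepsilon\sum f(u_i)+o(\varepsilon J_0)\sim\tfrac23K_1\varepsilon^{2/3}.$$
By (4), $p_i=(1-c)/C$ would give $R_i=c/L$. The outer $d_i$ therefore sum to $O(J_0^2/C^2)=O(\varepsilon^{4/3})$. It follows that optimal designs satisfy
$$\limsup\varepsilon^{-2/3}\Delta\le K_1. \tag{A-7}$$
From now on the designs are optimal, and Lemma 2 applies to them.

*Step 2: an almost conserved quantity.* The largest inner proportion, $p_{\max}$, tends to zero. Otherwise some inner cluster would have $p_i$ bounded away from zero along a subsequence. Then $R_i\to1$, and (A-4) would force $u_i$ to approach $[-c,c]$. This would give $\pi$ an atom there.

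Let $Q_i=\frac23p_i^3+\varepsilon y_i^2$. Equations (A-5) and (A-6) give the identity
$$Q_{i+1}-Q_i=-\tfrac16(p_i-p_{i+1})^3 .$$
Since $|y_i|\le2$, (A-6) gives $(p_i-p_{i+1})^2\le|p_i^2-p_{i+1}^2|\le8\varepsilon$. Unimodality gives $\sum|p_i-p_{i+1}|\le2p_{\max}$. So the $Q_i$ differ by at most $\frac83\varepsilon p_{\max}=o(\varepsilon)$. There is therefore a number $b=b(C)\ge0$ such that, uniformly over the inner clusters,
$$p_i^3=\tfrac32\varepsilon\{b^2-y_i^2+o(1)\}. \tag{A-8}$$

By Lemma 2, $G\to\psi$ uniformly on $[-c,c]$, and $\bar u,m\to0$. Hence $y_i=u_i+o(1)$ uniformly for $|u_i|\le c$. Also the step times become dense in $[-c,c]$. Thus $\liminf b\ge c$.

*Step 3: identifying $b$.* Pass to a subsequence on which $b\to b_\infty\in[c,\infty]$. Cut $[-c,c]$ at the step times. Let $\varepsilon^{1/3}\hat h(u)$ be the length of the piece containing $u$, and let $t(u)$ be its right end.

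On each piece $G$ is constant and $g$ has slope 1. A piece of length $h$ therefore contributes at least $h^3/24$ to $\mathsf v(G-g)$. Also $d_i\ge\varepsilon f(u_i)$ for $|u_i|\le c$, and $f(c)=0$. So (2) gives
$$\varepsilon^{-2/3}\Delta\ge\int_{-c}^c\Big\{\frac{\hat h(u)^2}{24}+\frac{f(t(u))}{\hat h(u)}\Big\}\,du. \tag{A-9}$$

Fix $u\in(-c,c)$. Then $t(u)\to u$, and for large $C$ the piece containing $u$ lies between consecutive inner steps $u_i$ and $u_{i+1}$. By (A-8), both $p_i$ and $p_{i+1}$ are at least of order $\varepsilon^{1/3}$. Since $x_i=y_i+\varepsilon y_i/p_i$, (A-5) gives
$$u_{i+1}-u_i=p_i+p_{i+1}+O(\varepsilon^{2/3}).$$
Therefore $\hat h(u)\to\{12(b_\infty^2-u^2)\}^{1/3}$, which may be infinite.

The function $s^2/24+f/s$ has its unique minimum, $(12f)^{2/3}/8$, at $s=(12f)^{1/3}$. Fatou's lemma applied to (A-9) shows that $\liminf\varepsilon^{-2/3}\Delta\ge K_1$, with strict inequality unless $b_\infty=c$. Comparison with (A-7) proves that $b\to c$ and $\Delta\sim K_1\varepsilon^{2/3}$. Equation (8) now follows from (A-8).

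*Step 4: counting the steps.* The $y_i$ increase, with increments tending to zero. By Step 2 and (A-8), $y_1\to-c$ and $y_J\to c$. Fix $0<\eta<c$. For $|y_i|\le c-\eta$, uniformly,
$$y_{i+1}-y_i\sim\{12\varepsilon f(y_i)\}^{1/3}.$$
By convergence of Riemann sums, the number of these clusters is
$$\varepsilon^{-1/3}\Big\{\int_{-c+\eta}^{c-\eta}(12f)^{-1/3}+o(1)\Big\}.$$

For clusters with $y_i>c-\eta$, (A-8) gives $p_i^3\le3c\eta\varepsilon$ once $C$ is large. By (A-6), $p_i^2$ falls by at least $4\varepsilon(c-\eta)$ from each of these clusters to the next. Their number is therefore at most
$$1+\frac{(3c\eta)^{2/3}}{4(c-\eta)}\,\varepsilon^{-1/3}.$$
The same bound holds for $y_i<-c+\eta$. Letting $\eta\to0$ gives $J\sim K_0\varepsilon^{-1/3}$.

Finally, (A-5) gives $G(u_1)\to-c$ and $G(u_J)\to c$. Each outer time thus receives a proportion $(1-c)/2+o(1)$ of the individuals, and the inner clusters receive $c+o(1)$. The clusters at an outer time have a common size, and (A-4) gives $R_i\to c/L$ for them. By (4) this means $p_i\sim(1-c)/C$, which completes the proof. ∎

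## Appendix D: limits on size and other error structures

### Derivation of (9)

The quadratic defining $\tilde c$ is positive at $0$ and negative at $R_+L$, so $0<\tilde c<R_+L$. In (A-3) take $\psi(t)=\max\{-\tilde c,\min(R_+t,\tilde c)\}$. Then
$$H(u)=\min_{0<r\le R_+}\{ru^2+\tilde c^2(1/r-1/R_+)\},$$
with minimizer $r=\min(R_+,\tilde c/|u|)$. Over the non-empty clusters, $\sum p_i/R_i\le1+1/a=1/R$. Hence
$$\mathcal E\le L-H(L)+\int_0^L\psi^2+\tilde c^2(1/R-1/R_+),$$
which equals (9).

For the two-size design of Section 5, $m=0$ and $G\to g$. The inner clusters have $R_i=R_+$. The equation for $\tilde c$ can be written $\tilde c/R_++(1-\tilde c)L/\tilde c=1/R$, so the outer clusters have $R_i\to\tilde c/L$. Every inequality above thus becomes an equality in the limit. ∎

### Proof of Result 5

For a cluster with $x$ individuals per period, put
$$\phi(x)=\frac{x}{\xi^2x+\sigma_e^2},\qquad \frac{R(x)}{1-R(x)}=T\,\frac{\tau^2x+\omega^2}{\xi^2x+\sigma_e^2}.$$
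The argument for (A-1) gives
$$\frac{4}{T\,\mathrm{var}(\hat\theta)}=\min_\beta\sum\phi(N_i)\big[\mathsf v(s_i-\beta)+\{1-R(N_i)\}\langle s_i-\beta\rangle^2\big]. \tag{A-10}$$
The derivative $R'$ has the sign of $\tau^2\sigma_e^2-\omega^2\xi^2$, which is the sign of the cluster autocorrelation minus the individual autocorrelation. Let $M$ be the mean size, and evaluate (5) at $R=R(M)$.

If $R'=0$, then (A-3) with $\psi(t)=Rt$ and weights proportional to $\phi(N_i)$ bounds (A-10) by $\mathcal E_{\rm eq}\sum\phi(N_i)$. By concavity this is at most $C\phi(M)\mathcal E_{\rm eq}$. Equal sizes attain this bound asymptotically.

If $R'\ne0$, start from the best equal-size allocation. It has $G=g$, formed from $\psi(t)=Rt$, and puts a positive proportion $k_\ell$ of the clusters on every sequence. The unique minimizer in (A-10) is $\beta=g$. By (A-2), the square bracket has the same value on every sequence, and this value is $\mathcal E_{\rm eq}$.

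Divide (A-10) by $C$ and differentiate with respect to the common size on sequence $\ell$. The envelope theorem gives
$$k_\ell\{\phi'(M)\mathcal E_{\rm eq}-\phi(M)R'(M)t_\ell^2\}.$$
For $T\ge4$ the $t_\ell^2$ are not all equal. A small transfer of individuals towards sequences with smaller $t_\ell^2$, if $R'>0$, or larger $t_\ell^2$, if $R'<0$, therefore keeps the mean size fixed and strictly increases the precision per cluster. The increase survives rounding of the $k_\ell$ as $C\to\infty$. ∎
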